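# UNIQUENESS FOR ELLIPTIC QUASI-VARIATIONAL INEQUALITIES WITH $C^{1,1}$ GRADIENT BOUNDS, AND ITS FAILURE BELOW $C^{1,1}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptic quasi-variational inequalities (QVIs) for the $p$-Laplacian, $p\ge2$, with the constraint $|\nabla u|\le G(x,u)$ are studied on bounded domains in any dimension. For bounded, uniformly positive $G$ of class $C^{1,1}$, a comparison principle and uniqueness are proved without smallness, monotonicity, or product structure. The load is any $L^2$ function if $p=2$; for $p>2$ it is, in addition, of bounded variation and of one sign. The regularity of $G$ is optimal in the Hölder scale: for $p=2$ in a disc, a bound lying in $C^{1,\beta}$ for every $\beta<1$ and a continuous positive load admit two smooth solutions. The proof of uniqueness uses test functions transported along the characteristics of the constraint. It also shows that the solution of the underlying variational inequality depends Lipschitz continuously, in the energy distance, on $C^{1,1}$ bounds measured in $W^{1,\infty}$. Linear convergence of sequential minimization follows for weakly coupled nonlocal bounds with $C^{1,1}$ values, where for $p>2$ the load is bounded below by a positive constant.

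**Key words.** quasi-variational inequality, gradient constraints, uniqueness, comparison principle, sequential minimization

**AMS subject classifications.** 35J87, 35J92, 47J20, 49J40, 65K15

## 1. Introduction.

In critical-state models of superconductors, and in related problems of elastoplasticity and electrostatics, the gradient of the state cannot exceed a threshold which depends on the state itself [12, 14, 15]. The stationary models are elliptic quasi-variational inequalities (QVIs) with a constraint $|\nabla u|\le\Phi(u)$, and the basic constitutive law is local: $\Phi(u)(x)=G(x,u(x))$. Kunze and Rodrigues [12] proved that solutions exist; see also the survey [16].

Much less is known about uniqueness. Hintermüller and Rautenberg [10, Theorem B.1] obtained it by contraction for small loads and bounds $\Phi(u)(x)=c(u)\phi(x)$ with a scalar functional $c$, under hypotheses that exclude the $p$-Laplacian with $p>2$. The extensions in [11, 16] keep this separated form. If $G(x,z)=G_1(x)G_2(z)$, a Kirchhoff substitution removes the unknown from the constraint (cf. [2]). The theories in [6, 18] concern constraints of obstacle or moving-set type. To our knowledge, no uniqueness theorem is available for a general local bound $G(x,u)$, even a smooth one with weak dependence on $u$.

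The difficulty lies in the solution $S(f,\varphi)$ of the variational inequality (VI) with load $f$ and a fixed bound $\varphi$. The known estimate is

$$|S(f,\varphi_1)-S(f,\varphi_2)|_{W_0^{1,p}(\Omega)}\le C|\varphi_1-\varphi_2|_{L^\infty(\Omega)}^{1/p}; \tag{1.1}$$

see [10, Lemma 4.1], [16, Theorem 2], and, for a recent evolutionary counterpart, [17]. A Hölder estimate gives neither uniqueness nor a rate for the sequential minimization $u_n=S(f,\Phi(u_{n-1}))$. Yet linear convergence was observed in [10], and section 7 of that paper suggests that (1.1) is not optimal and that Lipschitz continuity holds under weaker conditions.

In this paper we obtain three results for the $p$-Laplacian with $p\ge2$. The load belongs to $L^2$ and, if $p>2$, also to $BV$. The bounds are bounded and uniformly positive.

1. If $G\in C^{1,1}$, the QVI obeys a comparison principle and has exactly one solution, however large the data (Theorem 4.3). For $p>2$ the load must have one sign.
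2. For $p=2$ in a disc, uniqueness can fail for a bound that lies in every $C^{1,\beta}$, $\beta<1$, and is arbitrarily $C^1$-close to a smooth bound independent of $u$ (Theorem 6.1).
3. On bounded sets of $C^{1,1}$, the map $\varphi\mapsto S(f,\varphi)$ is Lipschitz from $W^{1,\infty}$ into the energy distance (Theorem 5.1). Sequential minimization therefore converges linearly for weakly coupled nonlocal bounds with $C^{1,1}$ values, separated or not (Corollary 5.2). For $p>2$ this corollary needs a load bounded below by a positive constant.

The idea is as follows. Formally, $-\operatorname{div}((|\nabla u|^{p-2}+\lambda)\nabla u)=f$ with a multiplier $\lambda\ge0$. Testing the difference of two such equations with a function of $u_1-u_2$ leaves the term $(\lambda_1-\lambda_2)(G^2(x,u_1)-G^2(x,u_2))$, which has no sign and is only of first order in $u_1-u_2$. Where the constraint is active, however, $(x,u,\nabla u)$ moves along the characteristics of the equation $|\xi|=G(x,z)$. We construct from $G$ an integrating factor $R(x,z,\xi)$ along these characteristics, and we test the $i$th equation with a function of $R(x,u_1,\nabla u_i)(u_1-u_2)$. The first order term then cancels in each equation separately. The price is a weighted $L^2$ bound for second derivatives, which we prove for every solution.

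Several ingredients have precedents. Multipliers in $(L^\infty)'$ appear in [1, 16], and integration along transport rays is basic in Monge–Kantorovich theory [8]. Second order regularity for a constant bound goes back to [4]. Concluding uniqueness from a logarithmic or truncation estimate is classical [3, 5, 9], and Poincaré inequalities with the weight $|\nabla u|^{p-2}$ were developed in [7].

Section 2 states the problem and introduces the multiplier. Section 3 contains the second order estimates, and section 4 the comparison principle. Sequential minimization is treated in section 5 and the counterexample in section 6. Section 7 lists the questions left open.

*Notation.* The norm of a Banach space $X$ is $|\cdot|_X$, and $\chi_E$ is the characteristic function of $E$. Points of $\mathbb R^l\times\mathbb R\times\mathbb R^l$ are written $(x,z,\xi)$, and $D$ is the derivative in all variables. In sections 2–5, the positive constants $c,C$ depend only on $l,p,\Omega$ and the numbers $\nu,M$ fixed below, and $O(k)$ denotes a function bounded a.e. by $Ck$.

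## 2. Problem formulation.

Let $\Omega\subset\mathbb R^l$, $l\ge2$, be a bounded domain, with no condition on its boundary. Let $2\le p<\infty$ and $W=W_0^{1,p}(\Omega)$, with $|v|_W=|\nabla v|_{L^p}$. Elements of $W$ are extended by zero. Put $A(\xi)=|\xi|^{p-2}\xi$ and

$$K(\varphi)=\{v\in W:|\nabla v|\le\varphi\text{ a.e. in }\Omega\}.$$

We study the problem

$$\text{find }u\in K(\Phi(u)):\quad\int_\Omega A(\nabla u)\cdot\nabla(v-u)\ge\int_\Omega f(v-u)\quad\forall v\in K(\Phi(u)). \tag{$\mathrm P_{\rm QVI}$}$$

For $\Phi(u)=G(\cdot,u)$ we call it $(\mathrm P_G)$. For $\Phi\equiv\varphi$ it is a VI with a unique solution $S(f,\varphi)$. We fix arbitrary numbers $0<\nu\le M$ and assume the following throughout sections 2–5.

**H1.** $G\in C^1(\mathbb R^l\times\mathbb R)$, $\nu\le G\le M$, $|DG|\le M$, and $DG$ is Lipschitz with constant $M$.

**H2.** $|f|_{L^2(\mathbb R^l)}\le M$. If $p>2$, also $|f|_{BV(\mathbb R^l)}\le M$.

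The convex set $K(M)$ consists of $M$-Lipschitz functions on $\mathbb R^l$ and is compact under uniform convergence. By (1.1), $v\mapsto S(f,G(\cdot,v))$ is a continuous self-map of this set. Schauder's theorem thus gives a solution of $(\mathrm P_G)$, as in [12].

Let $V=\{v\in W:\nabla v\in L^\infty\}$. The set $K(1)$ is compact and closed under maxima, so it has a largest element $d$. (For a Lipschitz domain, $d$ is the distance to the complement.) A Lipschitz function on $\mathbb R^l$ belongs to $V$ if and only if its modulus is bounded by a multiple of $d$. Every solution satisfies $|u|\le Md$.

We shall use the elementary inequalities

$$\begin{aligned}(A(\xi)-A(\xi'))\cdot(\xi-\xi')&\ge\tfrac12(|\xi|^{p-2}+|\xi'|^{p-2})|\xi-\xi'|^2,\\ |A(\xi)-A(\xi')|&\le C(|\xi|^{p-2}+|\xi'|^{p-2})|\xi-\xi'|.\end{aligned}\tag{2.1}$$

### 2.1. The multiplier.

For a solution $u$ of $(\mathrm P_G)$, define on $\mathbb R^l$

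$$g=\tfrac12G^2,\qquad\gamma=g(\cdot,u)-\tfrac12|\nabla u|^2\ge0,\qquad a=|\nabla u|^{p-2},$$

with $a=1$ if $p=2$.

**LEMMA 2.1.** *There is a positive linear functional $\lambda$ on $L^\infty(\mathbb R^l)$ with $\lambda(\gamma)=0$ such that $\Lambda(k):=\lambda(k)+\int_\Omega ak$ satisfies*

$$\Lambda(\nabla u\cdot\nabla\zeta)=\int_\Omega f\zeta\qquad\forall\zeta\in V. \tag{2.2}$$

*Moreover, $\Lambda(1)\le C$ and $\lambda(\chi_{\{d<t\}})\le Ct$ for $t>0$. If $f$ has one sign in $\Omega$, then*

$$\int_\Omega(|f|+|\nabla u|^p)\phi^2\le C\Lambda(|\nabla\phi|^2)\qquad\forall\phi\in V. \tag{2.3}$$

*Proof.* The function $u$ minimizes $\int_\Omega(\frac1p|\nabla v|^p-fv)$ over $v\in V$, subject to the convex constraint $\frac12|\nabla v|^2-g(\cdot,u)\le0$ in $L^\infty(\mathbb R^l)$. At $v=0$ the constraint function lies in the interior of the negative cone. By the Lagrange multiplier theorem under this Slater condition [13, section 8.3], there is $\lambda\ge0$ with $\lambda(\gamma)=0$ such that $u$ minimizes the Lagrangian over $V$. Differentiation gives (2.2).

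Positivity implies $\lambda(\gamma k)=0$ for all bounded $k$. Taking $\zeta=\max(-t,\min(u,t))$, we obtain

$$\nu^2\lambda(\chi_{\{|u|<t\}})\le\lambda(|\nabla u|^2\chi_{\{|u|<t\}})\le t|f|_{L^1(\Omega)}.$$

Since $|u|\le Md$, the two bounds follow.

If $f\ge0$, the choice $\zeta=e^{-u}\phi^2$ gives

$$\int_\Omega fe^{-u}\phi^2+\Lambda(e^{-u}|\nabla u|^2\phi^2)=2\Lambda(e^{-u}\phi\nabla u\cdot\nabla\phi),$$

and Young's inequality yields (2.3). If $f\le0$, take $\zeta=-e^u\phi^2$. ∎

The functional $\lambda$ need not be a measure. We use only its linearity and positivity, which imply the Cauchy–Schwarz and Minkowski inequalities.

## 3. Second order estimates.

Let $u$ and $\lambda$ be as above. Write $k^y=k(\cdot+y)$ and $\tau_yk=k^y-k$, and let $\langle\cdot\rangle_h$ be the mean over $y\in B_h(0)$. For $0<h\le1$, set

$$\begin{aligned}D_h&=h^{-2}\langle\tau_yu\rangle_h,& E_h&=h^{-2}\langle|\tau_y\nabla u|^2\rangle_h,\\ \Gamma_h&=h^{-2}\langle\gamma^y\rangle_h,& F_h&=h^{-2}\langle a^y|\tau_y\nabla u|^2\rangle_h.\end{aligned}$$

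With $\tilde g=g(\cdot,u)$, the definition of $\gamma$ gives

$$\nabla u\cdot\tau_y\nabla u=\tau_y\tilde g+\gamma-\gamma^y-\tfrac12|\tau_y\nabla u|^2. \tag{3.1}$$

**LEMMA 3.1.** *For $0<h\le1$,*

$$N(h):=\Lambda(d^2E_h)+\lambda(d^2\Gamma_h)+\int_\Omega d^2F_h\le C.$$

*Proof.* We use $\zeta=d^2D_h\in V$ in (2.2) and put $T(h)=\Lambda(d^2D_h^2)^{1/2}$.

*Step 1: The multiplier term.* By Taylor's formula, $\tau_y\tilde g=g_x\cdot y+g_z\tau_yu+O(|y|^2)$. Averaging (3.1), we find

$$\nabla u\cdot\nabla D_h\le C(1+|D_h|)+h^{-2}\gamma-\Gamma_h-\tfrac12E_h.$$

Consequently,

$$\lambda(\nabla u\cdot\nabla\zeta)\le-\lambda\big(d^2(\Gamma_h+\tfrac12E_h)\big)+C+CT(h).$$

*Step 2: The remaining terms.* By the symmetry of the ball,

$$\int k\,\langle\tau_y\tilde k\rangle_h=-\frac12\Big\langle\int\tau_yk\,\tau_y\tilde k\Big\rangle_h\qquad(k\in L^1,\ \tilde k\in L^\infty). \tag{3.2}$$

Write $A=A(\nabla u)$. We have $\tau_y(d^2A)=d^2\tau_yA+(\tau_yd^2)A^y$, where $|\tau_yd^2|\le2hd+h^2$ and $|A^y|\le Ma^y$. Hence (2.1) and Young's inequality give

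$$\tau_y(d^2A)\cdot\tau_y\nabla u\ge\tfrac14d^2(a+a^y)|\tau_y\nabla u|^2-Ch^2.$$

The left side vanishes outside a fixed bounded set. Using (3.2), and bounding the term containing $\nabla d$ by $CT(h)$, we obtain

$$\int A\cdot\nabla\zeta\le-\frac18\int_\Omega d^2(aE_h+F_h)+C+CT(h).$$

If $p=2$, then $|\int f\zeta|\le CT(h)$. If $p>2$, then $|\int f\zeta|\le C$, by (3.2) and the bounds $|\tau_y(fd^2)|_{L^1}\le C|y|$ and $|\tau_yu|\le M|y|$. Altogether,

$$N(h)\le C(1+T(h)). \tag{3.3}$$

*Step 3: A recursion in the scale.* Since $\langle y\rangle_h=0$,

$$h^2\big(D_h-\tfrac14D_{h/2}\big)=\langle u^y-u^{y/2}\rangle_h=\int_{1/2}^1\langle y\cdot\tau_{ty}\nabla u\rangle_h\,dt.$$

Thus $|D_h-\frac14D_{h/2}|\le CE_h^{1/2}$. By Minkowski's inequality and (3.3),

$$T(h)\le\tfrac14T(h/2)+C(1+T(h))^{1/2},$$

and so $T(h)\le\frac13T(h/2)+C$. Iterating, and using the trivial bound $T(h)\le C/h$, we get $T(h)\le C(2/3)^n/h+C$ for all $n$. Hence $T(h)\le C$, and (3.3) completes the proof. ∎

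Fix a standard mollifier $\rho_h$ supported in $B_h(0)$, and put $\xi_h=\rho_h*\nabla u$, so that $|\xi_h|\le M$. A family $k_h\in L^\infty$ is called *$\lambda$-negligible* if $\lambda(|k_h|)\to0$ as $h\to0$. The second assertion in (a) below is the characteristic equation.

**LEMMA 3.2.**

(a) *The families $\xi_h-\nabla u$ and $d\,[(\nabla u\cdot\nabla)\xi_h-g_x(\cdot,u)-g_z(\cdot,u)\nabla u]$ are $\lambda$-negligible.*

(b) $\int_\Omega d^2|\nabla\xi_h|^2\chi_{\{|\xi_h|>\nu/4\}}\le C$.

(c) $|\int_\Omega A(\nabla u)\cdot\nabla\zeta|\le C|\zeta/d|_{L^2(\Omega)}$ *for all $\zeta\in V$.*

*Proof.* (a) Let $Q_h=E_h+\Gamma_h$, so that $h^2Q_h\le C$. By Lemmas 2.1 and 3.1, $\lambda(h^2Q_h)\le Ct+Ch^2/t^2$ for every $t>0$. Thus $\lambda(h^2Q_h)\to0$. The first assertion follows from $|\xi_h-\nabla u|\le ChE_h^{1/2}$.

The matrix $\nabla\xi_h$ is symmetric and $\int\partial_j\rho_h=0$. By (3.1), the $j$th component of $(\nabla u\cdot\nabla)\xi_h$ is therefore

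$$\int(\partial_j\rho_h)(-y)\,\nabla u\cdot\tau_y\nabla u\,dy=\partial_j(\rho_h*\tilde g)+O(hQ_h).$$

Since $g_x(\cdot,u)$ and $g_z(\cdot,u)$ are Lipschitz,

$$\nabla(\rho_h*\tilde g)=g_x(\cdot,u)+g_z(\cdot,u)\xi_h+O(h).$$

It remains to note that $\lambda(dhQ_h)^2\le\lambda(d^2Q_h)\lambda(h^2Q_h)\to0$.

(b) We have $|\nabla\xi_h|^2\le CE_h$. Where $|\nabla u|\ge\nu/8$, we have $E_h\le CaE_h$. Suppose instead that $|\nabla u(x)|<\nu/8$ and $|\xi_h(x)|>\nu/4$. Then $|\nabla u(x+y)|\ge3\nu/16$ on a subset of $B_h(0)$ of measure at least $ch^l$. Hence $F_h(x)\ge ch^{-2}\ge cE_h(x)$. Now apply Lemma 3.1.

(c) By (2.1), $|\nabla(\rho_h*A(\nabla u))|^2\le C(aE_h+F_h)$. Integration by parts and Lemma 3.1 give the assertion with $\rho_h*A(\nabla u)$ in place of $A(\nabla u)$. Let $h\to0$. ∎

*Remark.* The proof of (c) shows that $A(\nabla u)\in H^1_{\rm loc}(\Omega)^l$ for every solution of $(\mathrm P_G)$.

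## 4. Comparison and uniqueness.

For $i=1,2$, let $u_i$ solve $(\mathrm P_{G_i})$ with load $f_i$, and let $g_i,\gamma_i,a_i,\lambda_i,\Lambda_i$ be the associated objects. Put $v=u_1-u_2$ and $\Lambda=\Lambda_1+\Lambda_2$. Let $\delta\in(0,1]$ be any number with $|G_1-G_2|_{W^{1,\infty}}\le\delta$.

Denote by $\bar g$ and $\psi$ the mollifications at scale $\delta$, in $(x,z)$, of $g_1$ and $g_1-g_2$. Then

$$\begin{gathered}|D\bar g|+|D^2\bar g|\le C,\qquad|D\bar g-Dg_i|+|\psi|+|D\psi|\le C\delta,\\ |\psi-(g_1-g_2)|\le C\delta^2.\end{gathered}\tag{4.1}$$

The characteristic vector field of the equation $\frac12|\xi|^2=\bar g(x,z)$ is

$$\mathcal L=\xi\cdot\partial_x+|\xi|^2\partial_z+(\bar g_x+\bar g_z\xi)\cdot\partial_\xi .$$

**LEMMA 4.1.** *There are smooth functions $R,P$ of $(x,z,\xi)$, defined for $|z|\le M\max d$, with the following properties.*

(a) *$\mathcal LR=-\bar g_zR$ and $\mathcal LP=R\psi$ whenever $\nu/2\le|\xi|\le M$.*

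(b) *$R=1$ and $P=0$ whenever $|\xi|\le\nu/4$.*

(c) *$c\le R\le C$, $|DR|\le C$, $|R_\xi|\le C|z|$, $|DP|\le C\delta$, and $|P|+|P_\xi|\le C\delta|z|$.*

*If $G_1=G_2$, then $P\equiv0$. If $G_1,G_2$ are independent of $z$, then $R\equiv1$.*

*Proof.* Choose $b\in C_c^\infty(\{|\xi|>\nu/4\})$ with $b(\xi)=|\xi|^{-2}$ for $\nu/2\le|\xi|\le M$. The vector field

$$\partial_z+b\,\xi\cdot\partial_x+b\,(\bar g_x+\bar g_z\xi)\cdot\partial_\xi$$

equals $|\xi|^{-2}\mathcal L$ for these $\xi$, and it equals $\partial_z$ for $|\xi|\le\nu/4$. Its coefficients and their first derivatives are bounded by $C$. Let $\Theta(t)$ be its integral curve through $(x,z,\xi)$, parametrized by the $z$-coordinate. By Gronwall's lemma, the derivatives of $\Theta(t)$ with respect to $(x,z,\xi)$ are bounded by $C$ for $|t|,|z|\le M\max d$. Set

$$R=\exp\Big(-\int_0^z(b\bar g_z)(\Theta(t))\,dt\Big),\qquad P=\int_0^z(bR\psi)(\Theta(t))\,dt .$$

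Differentiation along the curve gives (a), and (b) is immediate. Differentiation under the integrals, together with (4.1), gives (c). The last two assertions follow from the formulas. ∎

The next estimate is the core of the paper. Its constants do not depend on $\delta$.

**PROPOSITION 4.2.**

(i) *If $|f_1-f_2|_{L^1(\Omega)}\le\delta$, then $\Lambda(|\nabla\log(1+|v|/\delta)|^2)\le C$.*

(ii) *If $G_1=G_2$ and $f_1\le f_2$ in $\Omega$, then $\Lambda(|\nabla\log(1+v^+/\delta)|^2)\le C$.*

(iii) *If $G_1,G_2$ are independent of $z$ and $f_1=f_2$, then $\Lambda(|\nabla v|^2)\le C\delta^2$.*

*Proof.* We treat the three cases together, with the following choices. In case (ii), we set $\eta'(0)=0$.

| Case | $\eta(s)$ | $m$ | $\kappa$ |
|---|---|---|---|
| (i) | $s/(\delta(\lvert s\rvert+\delta))$ | $\lvert v\rvert+\delta$ | $1$ |
| (ii) | $s^+/(\delta(s^++\delta))$ | $\lvert v\rvert+\delta$ | $1$ |
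| (iii) | $s$ | $\delta$ | $\delta$ |

Put $\omega=\eta'(v)$. Then $\omega m^2\le\kappa^2$, and in each case the claim is $\Lambda(\omega|\nabla v|^2)\le C\kappa^2$.

*Step 1: The test functions.* Define

$$Z(x,\xi)=R(x,u_1(x),\xi)\,v(x)-P(x,u_1(x),\xi).$$

By Lemma 4.1,

$$c\,\omega(x)\le\eta'(Z(x,\xi))\le C\omega(x)\qquad\text{for all }\xi. \tag{4.2}$$

Indeed, $|Z|+\delta$ is comparable to $|v|+\delta$, and in case (ii) we have $Z=Rv$. Write $Z_x=vR_x-P_x$, and define $Z_z$ and $Z_\xi$ in the same way. Since $|u_1|\le Md$, and since $R\equiv1$ in case (iii),

$$|Z_x|+|Z_z|\le Cm,\qquad|Z_\xi|\le Cmd\,\chi_{\{|\xi|>\nu/4\}}. \tag{4.3}$$

Let $\xi_i=\rho_h*\nabla u_i$, $Z_i=Z(\cdot,\xi_i)$, and $\zeta_i=\eta(Z_i)$. These functions are Lipschitz and $|Z_i|\le Cd$, so $\zeta_i\in V$. With coefficients evaluated at $(x,u_1,\xi_i)$,

$$\nabla Z_i=R\nabla v+Z_x+Z_z\nabla u_1+(\nabla\xi_i)Z_\xi. \tag{4.4}$$

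We keep $\delta$ fixed and let $h\to0$.

*Step 2: The multiplier terms.* Fix $i$, and let $n_h$ denote $\lambda_i$-negligible families, which may change from line to line. The functions $\bar g,\psi$ and the derivatives of $\bar g$ are evaluated at $(x,u_1)$. By Lemma 3.2(a) and (4.1),

$$\nabla u_i=\xi_i+n_h,\qquad\nabla u_i\cdot\nabla u_1=|\xi_i|^2+O(|\nabla v|)+n_h,$$

$$d\,(\nabla u_i\cdot\nabla)\xi_i=d\,(\bar g_x+\bar g_z\xi_i+O(m))+n_h.$$

In case (iii), the last error is $O(\delta)$ because $g_i$ is independent of $z$. Together with (4.3) and (4.4), this gives

$$\nabla u_i\cdot\nabla Z_i=R\,\nabla u_i\cdot\nabla v+v\,\mathcal LR-\mathcal LP+O(m|\nabla v|+m^2)+n_h.$$

The function $\chi_{\{|\xi_i|<\nu/2\}}$ is at most $C(\gamma_i+|\xi_i-\nabla u_i|)$, so it is $\lambda_i$-negligible. Hence Lemma 4.1(a) yields

$$\nabla u_i\cdot\nabla Z_i=R\,(\nabla u_i\cdot\nabla v-\bar g_zv-\psi)+O(m|\nabla v|+m^2)+n_h. \tag{4.5}$$

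On the other hand, (4.1) and Taylor's formula give

$$g_1(\cdot,u_1)-g_2(\cdot,u_2)=\bar g_zv+\psi+O(m^2).$$

With $s_1=1$ and $s_2=-1$, the constraints $\gamma_1,\gamma_2\ge0$ then imply

$$\begin{aligned}s_i\nabla u_i\cdot\nabla v&=\tfrac12|\nabla v|^2+\tfrac{s_i}2(|\nabla u_1|^2-|\nabla u_2|^2)\\&\ge\tfrac12|\nabla v|^2+s_i(\bar g_zv+\psi)-Cm^2-\gamma_i .\end{aligned}$$

When this is inserted in (4.5), the first order terms cancel, and

$$s_i\nabla u_i\cdot\nabla Z_i\ge c|\nabla v|^2-Cm^2-|n_h|.$$

We multiply by $\eta'(Z_i)$, use (4.2), and apply $\lambda_i$:

$$s_i\lambda_i(\nabla u_i\cdot\nabla\zeta_i)\ge c\,\lambda_i(\omega|\nabla v|^2)-C\kappa^2-o(1). \tag{4.6}$$

*Step 3: The remaining terms.* Put $A_i=A(\nabla u_i)$. We use $\zeta_i$ in the equation (2.2) for $u_i$ and subtract:

$$\int_\Omega(A_1-A_2)\cdot\nabla\zeta_2+\sum_{i=1}^2s_i\lambda_i(\nabla u_i\cdot\nabla\zeta_i)=I+II, \tag{4.7}$$

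where

$$I=\int_\Omega\big[f_1(\zeta_1-\zeta_2)-A_1\cdot\nabla(\zeta_1-\zeta_2)\big],\qquad II=\int_\Omega(f_1-f_2)\zeta_2 .$$

Let $\mathcal E=\int_\Omega\omega(a_1+a_2)|\nabla v|^2$. By (2.1) and (4.2)–(4.4),

$$(A_1-A_2)\cdot\nabla\zeta_2\ge\omega(a_1+a_2)\Big[c|\nabla v|^2-Cm|\nabla v|\big(1+d|\nabla\xi_2|\chi_{\{|\xi_2|>\nu/4\}}\big)\Big].$$

Since $a_i\le C$ and $\omega m^2\le\kappa^2$, Lemma 3.2(b) shows that the first integral in (4.7) is at least $c\,\mathcal E-C\kappa\mathcal E^{1/2}$.

Next, $\zeta_1=\zeta_2$ wherever $|\xi_1|,|\xi_2|\le\nu/4$. Elsewhere we apply the mean value theorem in $\xi$, with (4.2) and (4.3). In both cases,

$$|\zeta_1-\zeta_2|^2\le C\kappa^2d^2\,\omega\,(|\xi_1|^{p-2}+|\xi_2|^{p-2})|\xi_1-\xi_2|^2.$$

By H2 and Lemma 3.2(c), $|I|\le C|(\zeta_1-\zeta_2)/d|_{L^2(\Omega)}$. Dominated convergence therefore gives $\limsup_{h\to0}|I|\le C\kappa\mathcal E^{1/2}$.

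Finally, $II\le1$ in case (i), since $|\eta|\le1/\delta$. In case (ii) we have $II\le0$, and in case (iii) we have $II=0$. Letting $h\to0$ in (4.7) and using (4.6), we arrive at

$$\mathcal E+(\lambda_1+\lambda_2)(\omega|\nabla v|^2)\le C\kappa^2+C\kappa\mathcal E^{1/2}.$$

Young's inequality proves the claim. ∎

We can now prove the main theorem.

**THEOREM 4.3.** *Let $G$ satisfy* H1, *and let $f_1\le f_2$ satisfy* H2. *If $p>2$, assume that each $f_i$ has one sign in $\Omega$. If $u_i$ solves $(\mathrm P_G)$ with load $f_i$, then $u_1\le u_2$. In particular, $(\mathrm P_G)$ has exactly one solution for each such load.*

*Proof.* Let $\phi_\delta=\log(1+v^+/\delta)\in V$. Proposition 4.2(ii) gives $\Lambda(|\nabla\phi_\delta|^2)\le C$ for all $\delta\in(0,1]$. On the set $\{v>0\}$, we have $\phi_\delta\uparrow\infty$ as $\delta\downarrow0$.

If $p=2$, Poincaré's inequality bounds $\int_\Omega\phi_\delta^2$, and so $v\le0$. If $p>2$, then (2.3) bounds $\int_\Omega(|\nabla u_1|^p+|\nabla u_2|^p)\phi_\delta^2$. Hence $\nabla u_1=\nabla u_2=0$ a.e. on $\{v>0\}$. Thus $\nabla v^+=0$, and again $v\le0$.

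Uniqueness follows by taking $f_1=f_2$. Existence was noted in section 2. ∎

*Remark.* Only the values of $G$ near the graphs of the two solutions matter. Thus, for these loads, uniqueness among bounded solutions holds for every positive $G\in C^{1,1}_{\rm loc}(\mathbb R^{l+1})$.

As an example, take the superconductivity law $G(x,z)=\alpha(1+\beta|z-H(x)|)^{-1}$ of [10, section 3], with arbitrary $\alpha,\beta>0$ and $H\in C^{1,1}(\mathbb R^l)$. Suppose that $f\ge0\ge H$. Testing with $u^+$ shows that every solution is nonnegative. Hence $G$ may be replaced by a smooth positive function of $z-H(x)$, and the solution is unique.

The solution is also stable, and in the plane the dependence on the data is Lipschitz.

**THEOREM 4.4.** *Let $p=2$, and let $u_i$ be the solutions for data $(f_i,G_i)$ satisfying* H1 *and* H2. *Suppose that $\delta=|f_1-f_2|_{L^1(\Omega)}+|G_1-G_2|_{W^{1,\infty}}>0$. Then*

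$$\big|\log(1+|u_1-u_2|/\delta)\big|_{H_0^1(\Omega)}\le C.$$

*If also $l=2$, then $|u_1-u_2|_{L^q(\Omega)}\le C_q\,\delta$ for every $q<\infty$.*

*Proof.* The first bound is Proposition 4.2(i) if $\delta\le1$, and it follows from $|\nabla v|\le2M$ otherwise. Let $l=2$ and $\phi=\log(1+|v|/\delta)$. Trudinger's inequality [9, Theorem 7.15] gives $\int_\Omega e^{c\phi^2}\le C$. Hence $\int_\Omega(1+|v|/\delta)^q=\int_\Omega e^{q\phi}$ is bounded in terms of $q$ and $C$. ∎

## 5. Sequential minimization.

Let $\mathcal B$ be the set of functions $\varphi=\varphi(x)$ that satisfy H1.

**THEOREM 5.1.** *Let $f$ satisfy* H2, *let $\varphi_1,\varphi_2\in\mathcal B$, and put $u_i=S(f,\varphi_i)$. Then*

$$\int_\Omega(|\nabla u_1|+|\nabla u_2|)^{p-2}|\nabla(u_1-u_2)|^2\le C|\varphi_1-\varphi_2|^2_{W^{1,\infty}}. \tag{5.1}$$

*If, in addition, $f\ge\nu$ in $\Omega$, then $|u_1-u_2|_{L^2(\Omega)}\le C|\varphi_1-\varphi_2|_{W^{1,\infty}}$.*

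*Proof.* Put $\delta=|\varphi_1-\varphi_2|_{W^{1,\infty}}$. The cases $\delta=0$ and $\delta>1$ are trivial. Otherwise, Proposition 4.2(iii) gives (5.1), and together with (2.3) it gives the last assertion. ∎

On $\mathcal B$, interpolation gives $|\varphi_1-\varphi_2|_{W^{1,\infty}}^2\le C|\varphi_1-\varphi_2|_{L^\infty}$. Thus (5.1) contains (1.1) for such bounds. For perturbations $\varphi+t\psi$ within $\mathcal B$, it doubles the exponent of $t$.

**COROLLARY 5.2.** *Let $f$ satisfy* H2. *If $p=2$, let $Y=H_0^1(\Omega)$. If $p>2$, let $Y=L^2(\Omega)$ and assume that $f\ge\nu$ in $\Omega$. Suppose that $\Phi:K(M)\to\mathcal B$ satisfies*

$$|\Phi(v)-\Phi(w)|_{W^{1,\infty}}\le L|v-w|_Y .$$

*There is $C_*=C_*(l,p,\Omega,\nu,M)$ such that, if $q:=C_*L<1$, then $(\mathrm P_{\rm QVI})$ has exactly one solution $u^*\in K(M)$. For every $u_0\in K(M)$, the iterates $u_n=S(f,\Phi(u_{n-1}))$ satisfy*

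$$|u_n-u^*|_Y\le q^n|u_0-u^*|_Y,\qquad|u_n-u^*|_W\le Cq^{2n/p}.$$

*Proof.* The set $K(M)$ is closed and bounded in $Y$. By Theorem 5.1, the map $v\mapsto S(f,\Phi(v))$ takes it into itself with Lipschitz constant $C_*L$. Banach's fixed-point theorem gives all but the last estimate. For that one, (5.1) yields $|u_n-u^*|_W^p\le CL^2|u_{n-1}-u^*|_Y^2\le Cq^{2n}$. ∎

For instance, let $\Phi(v)(x)=\varphi_0(x)+\varepsilon\int_\Omega k(x,y)v(y)\,dy$, where $\varphi_0$ and $k(\cdot,y)$ are uniformly bounded in $C^{1,1}$ and $\inf\varphi_0>0$. The corollary applies for small $\varepsilon$, although this bound is not of the separated form required in [10, 16].

## 6. Nonuniqueness below $C^{1,1}$.

Let $l=p=2$, and let $\Omega$ be the unit disc. Fix a smooth positive function $G_0(x)$, constant outside a compact set, with $G_0\ge2|x|$ in $\Omega$ and $G_0=2|x|$ for $e^{-2}\le|x|\le1$.

**THEOREM 6.1.** *For every $\varepsilon>0$ there are $f\in C(\overline\Omega)$ and a uniformly positive $G\in\bigcap_{\beta<1}C^{1,\beta}(\mathbb R^2\times\mathbb R)$, with*

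$$|f-4|\le\varepsilon,\qquad|G-G_0|_{C^1}\le\varepsilon,$$

*such that $(\mathrm P_G)$ has two distinct solutions in $C^\infty(\overline\Omega)$.*

*Proof.* We take $u_2=1-|x|^2$ and $u_1=u_2-w$, where $w$ doubles across each of infinitely many thin annuli. It suffices to construct continuous functions $\lambda_1,\lambda_2\ge0$ such that

$$\begin{gathered}-\operatorname{div}((1+\lambda_i)\nabla u_i)=f,\\ |\nabla u_i|\le G(\cdot,u_i),\ \text{with equality where }\lambda_i>0.\end{gathered}\tag{6.1}$$

Indeed, (6.1) gives $\lambda_i\nabla u_i\cdot\nabla(v-u_i)\le0$ for all $v\in K(G(\cdot,u_i))$, and so $u_i$ solves $(\mathrm P_G)$.

We use the conformal coordinates $x=e^{-t}(\cos y,\sin y)$, $y\in\mathbb T=\mathbb R/2\pi\mathbb Z$. In them, $u_2=U(t)=1-e^{-2t}$, $|\nabla u|=e^t(u_t^2+u_y^2)^{1/2}$, and

$$\operatorname{div}(k\nabla u)=e^{2t}\big((ku_t)_t+(ku_y)_y\big).$$

*Step 1: Cells and profiles.* For $k\ge k_0$, with $k_0$ large, the $k$th cell is the annulus $1+\frac1{k+1}\le t\le1+\frac1k$. In it we put

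$$r=\frac1{7k(k+1)},\qquad N=\lceil e^{\sqrt k}\rceil,\qquad t=1+\frac1{k+1}+r(s+1),\quad-1\le s\le6.$$

Constants in this proof are independent of $k$. A quantity is called *tiny* if it is $O(2^{-k}e^{C\sqrt k})$ in the $k$th cell.

Fix the following smooth functions, where $j=1,2$.

- $\sigma_j\ge0$ on $\mathbb T$, with $\sigma_1+\sigma_2=1$ and $\operatorname{supp}\sigma_j\ne\mathbb T$.
- $\Pi_j$ on $\mathbb T$, with $\Pi_j'>1$ on $\operatorname{supp}\sigma_j$.
- $\alpha_j(s)$, nondecreasing from $0$ to $1$, with $\operatorname{supp}\alpha_j'\subset(2j-1,2j)$.
- $\kappa_j(s,y)\in[0,1]$, compactly supported in $(2j-1,2j)\times\{\Pi_j'>1\}$, and equal to $1$ on $\operatorname{supp}(\alpha_j'\sigma_j)$.
- $\vartheta(s)\in[0,1]$, compactly supported in $(-1,6)$, and equal to $1$ on $[0,5]$.
- $b_1,b_2\in C_c^\infty(0,1)$, orthonormal in $L^2(0,1)$ and of mean zero.

For $n=0,1,2$, let

$$\pi_n=b_1(s-2n)\cos Ny+b_2(s-2n)\sin Ny,\qquad\pi_n^\perp=N^{-1}\partial_y\pi_n.$$

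For every $y$, we have $\int\pi_n^\perp\,ds=0$ and $\int(\pi_n^\perp)^2\,ds=1$.

*Step 2: The functions $w$ and $\lambda_1$.* In the $k$th cell, define $w=2^{-k}\hat w$ and $\lambda_1$ by

$$\hat w=1+\sum_j\alpha_j(s)\sigma_j(y)+\frac1{r^6N}\sum_n\pi_n,$$

$$\lambda_1=r^2\Big(\vartheta-\kappa_1-\kappa_2+\sum_n\mu_n(y)\pi_n^\perp\Big),$$

with functions $\mu_n$ still to be chosen. Put

$$\hat\Psi(s,y)=\int_{-1}^s(1+\lambda_1)\hat w_y\,ds'.$$

On $[2n,2n+1]$ we have $\hat w_y=c_n(y)+r^{-6}\pi_n^\perp$, where $c_0=c_2=0$ and $c_1=\sigma_1'$. Hence

$$\hat\Psi(2n+1,y)-\hat\Psi(2n,y)=(1+r^2)c_n(y)+r^{-4}\mu_n(y).$$

On $[2j-1,2j]$, the integrand $(1+\lambda_1)\hat w_y$ and each of its derivatives in $(s,y)$ are bounded independently of $k$. We may therefore choose $\mu_0,\mu_1,\mu_2$ successively so that

$$\hat\Psi(1,\cdot)=-r^{-3}\Pi_1,\qquad\hat\Psi(3,\cdot)=-r^{-3}\Pi_2,\qquad\hat\Psi(5,\cdot)=0. \tag{6.2}$$

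Each $\mu_n$ and each of its derivatives is then $O(r)$. For large $k$, it follows that

$$\tfrac12\le\hat w\le3,\qquad0\le\lambda_1\le2r^2,\qquad|\partial_t\lambda_1|\le Cr.$$

Moreover, $\hat w=1$ for $s\le0$, $\hat w=2$ for $s\ge5$, and $\hat\Psi=0$ for $s\notin[0,5]$.

Set $w=0$ for $t\le1$ and $w=2^{1-k_0}$ for $t\ge1+1/k_0$. The pieces fit together, and every derivative of $w$ is tiny. Thus $w\in C_c^\infty(\Omega)$ and $w\not\equiv0$. Outside the cells we put $\lambda_1=\lambda_2=0$.

*Step 3: The multiplier $\lambda_2$ and the load.* Let $\Psi=2^{-k}r\hat\Psi$, so that $\Psi_t=(1+\lambda_1)w_y$. Define $\lambda_2$ by

$$\lambda_2U'=\lambda_1U'-(1+\lambda_1)w_t-\Psi_y. \tag{6.3}$$

Differentiation in $t$ shows that $(1+\lambda_1)\nabla u_1$ and $(1+\lambda_2)\nabla u_2$ have the same divergence, which we call $-f$. In the $k$th cell,

$$f=4(1+\lambda_1)-2\partial_t\lambda_1+\text{tiny}=4+O(r),$$

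and we have $f=4$ outside the cells. Thus $f$ is continuous, and $|f-4|\le\varepsilon$ for large $k_0$. Both fluxes are continuous across the circle $t=1$ and smooth elsewhere. Hence the equations in (6.1) hold weakly in $\Omega$.

We check that $\lambda_2\ge0$. For $s\notin[0,5]$, (6.3) gives $\lambda_2=\lambda_1$. For $s\in[0,5]$ outside the supports of $\kappa_1$ and $\kappa_2$, we have $\lambda_1\ge r^2/2$, while the other terms on the right of (6.3) are tiny. On $\operatorname{supp}\kappa_j$, (6.2) gives $-\hat\Psi_y\ge r^{-3}-C$, and therefore

$$-\Psi_y-(1+\lambda_1)w_t\ge2^{-k}(r^{-2}-Cr-Cr^{-1})>0.$$

*Step 4: The bound $G$.* Let $w^\circ=2^{-k}r^{-7}N^{-1}\sum_n\partial_s\pi_n$ be the oscillating part of $w_t$. In the $k$th cell, put

$$\theta_k=\frac{e^t}{w}\Big[\big((U'-w^\circ)^2+w_y^2\big)^{1/2}-U'\Big].$$

This smooth function vanishes for $s\notin[0,5]$, and we extend it by zero. Wherever $w_t\ne w^\circ$, we have $w^\circ=0$, $0\le w_t\le U'$, and $\lambda_1=0$. Consequently,

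$$|\nabla u_1|\le|\nabla u_2|+\theta_kw,\quad\text{with equality where }\lambda_1>0. \tag{6.4}$$

Expanding the square root, we see that $\theta_k+e^tw^\circ/w$ is tiny, together with its first and second derivatives. Since $r^{-6}\le N$ for large $k$, it follows that

$$|D^j\theta_k|\le Cr^{-7}N^{j-1},\qquad j=0,1,2.$$

Choose $\varrho\in C_c^\infty(\mathbb R)$ with $\varrho(\tau)=\tau$ on $[-1,1]$. Writing $r_k,N_k$ for $r,N$, define

$$G(x,z)=G_0(x)+\sum_{k\ge k_0}\theta_k(x)\,N_k^{-1}\varrho\big(N_k(1-|x|^2-z)\big).$$

The derivatives of order $j\le2$ of the $k$th term are $O(r_k^{-7}N_k^{j-2})$. By interpolation, its $C^{1,\beta}$ norm is $O(k^{14}e^{-(1-\beta)\sqrt k})$, which is summable for each $\beta<1$. Thus $G$ has the stated regularity. For large $k_0$, it is uniformly positive and satisfies $|G-G_0|_{C^1}\le\varepsilon$.

In the $k$th cell, $N_kw\le1$. Hence

$$G(\cdot,u_2)=|\nabla u_2|,\qquad G(\cdot,u_1)=|\nabla u_2|+\theta_kw.$$

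Outside the cells, $G=G_0\ge|\nabla u_1|=|\nabla u_2|$. With (6.4), this proves (6.1). ∎

## 7. Discussion and open problems.

For the Laplacian with general $L^2$ loads, Theorems 4.3 and 6.1 identify $C^{1,1}$ as the uniqueness threshold in the Hölder scale, sharpness being shown in the plane. The load in Theorem 6.1 is continuous but oscillates rapidly. We do not know whether a smoother load allows a rougher bound.

For $p>2$, the sign condition on $f$ is used only in (2.3). Proposition 4.2 and the estimate (5.1) hold without it, but the weight $|\nabla u|^{p-2}$ may then degenerate. Uniqueness for $p>2$ and sign-changing loads remains open.

Theorem 5.1 confirms the suggestion in [10, section 7] that Lipschitz continuity extends beyond separated bounds, once differences of bounds are measured in $W^{1,\infty}$. Corollary 5.2 still requires weak coupling and, for $p>2$, a positive load. It therefore does not cover the particular data of [10, Examples 3 and 4]. Nor does it apply to local bounds, since $G(\cdot,u_{n-1})$ need not be of class $C^{1,1}$. Whether sequential minimization converges to the solution given by Theorem 4.3 is not settled here.
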